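# An Interior Point Method for Lexicographic Multi-Objective Semidefinite Programming Problems, and Their Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiaschi and Cococcioni solve lexicographic quadratic programs with infinitesimal weights and leave the semidefinite case open. In that case their weights fail with three objectives, and correct weights for $\ell$ objectives may need $2^{\ell-2}$ digits. This paper gives an interior point method without such a blow-up. On every bounded, strictly feasible problem of order $n$, it reaches distance $\varepsilon$ from a lexicographic optimum in $O(\sqrt n\,|\log\varepsilon|)$ Newton steps as $\varepsilon\to0$. The constant is absolute, whatever the number of objectives and the degeneracy. For strictly complementary problems, the running time is polynomial in the input length, in $|\log\varepsilon|$ and in the logarithm of a condition number. The paper also reduces lexicographic semidefinite programming, even with non-Archimedean data, to a single standard feasibility problem. The same reduction applies to every polynomial-time computation that calls an exact semidefinite solver adaptively.

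## 1. Introduction

Semidefinite Programming (SDP) contains linear and convex quadratic programming. Interior Point Methods (IPMs) approximate the optimal value of a well-bounded SDP of order $n$ in $O(\sqrt n\,|\log\varepsilon|)$ Newton steps [3, 4]. Locating an optimal solution is harder. A $\delta$-optimal point can lie at distance $\delta^{2^{-d}}$ from the optimal set, where $d$ is the singularity degree [5, 6]. Exact semidefinite feasibility with rational data, denoted here by SDF, is not known to be in P [7, 8].

The difference matters in lexicographic programming, where each of $\ell$ objectives is minimized over the minimizers of the previous ones. Scalarization replaces the objectives by a weighted sum. The preemptive approach treats them in turn and adds each optimal value as a constraint. On a curved feasible set, both can lose a square root of accuracy per level, and so need exponentially many digits (Proposition 2).

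Infinitesimal weights were combined with the Simplex method in [2]. Fiaschi and Cococcioni [1] combined them with an IPM, stated a bound $O(\ell n^2|\log\varepsilon|)$ for quadratic programs, and proposed lexicographic SDP as the next problem. Other recent work studies the exactness of weighted sums [9] and the stability of lexicographic max-min solutions [10]. I know of no earlier algorithm for lexicographic SDP with a guarantee polynomial in $\ell$, even under strict complementarity.

This paper answers the question of [1] in two ways.

The first answer is an algorithm, the Standard Part IPM (SP-IPM). It puts the infinitesimal in the barrier parameter, and recovers the standard part of the corresponding central point from real samples of the central path. The losses of precision at the various levels then add up instead of multiplying (Theorem 1). No nondegeneracy is assumed. The bound contains an additive term that depends on the instance, and this term is estimated explicitly under strict complementarity (Proposition 1).

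The second answer is exact. One semidefinite system of polynomial size describes the lexicographic optimal set (Theorem 2). Priorities can also simulate any adaptive sequence of SDPs in which earlier solutions become later coefficients, so every such sequence collapses to one system (Theorem 3). In particular, Turing reducibility to SDF implies many-one reducibility. The additive term in Theorem 1 is not bounded here by a polynomial in the input length. An algorithm free of such a term exists if and only if SDF is in P (Corollary 3).

Several ingredients come from earlier work.

- Restricting a problem to a face is facial reduction [11]. It has been analyzed for one inexact step [12] and for many exact steps [13].
- Extrapolation of barrier paths goes back to [14]. With fractional powers it is the power series endgame of [15], and [16] applies numerical algebraic geometry to SDP. The new point here is control of the error through many successive, inexactly known faces.
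- The fractional exponents of the central path are studied in [17]. Proposition 1 is a quantitative form of the analyticity results of [18, 19].
- Theorem 2 adapts Ramana's dual [7], read as facial reduction as in [20].
- Theorem 3 and Corollary 2 generalize the reductions to SDF of arithmetic circuit comparison [21] and of stochastic games [22]. The latter passes through the non-Archimedean programs of [23].

Section 2 recalls the standard IPM, and Section 3 introduces the infinitesimal description of the problem. Section 4 presents and analyzes SP-IPM. Section 5 treats exact solutions, Section 6 compares the method with the usual approaches, and Section 7 concludes.

## 2. Reviewing the standard Interior Point Method for Semidefinite Programming

Let $\mathbb S^n$ be the space of symmetric matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$. The Frobenius norm is $\|\cdot\|$, operator norms are $\|\cdot\|_2$, and $X^+$ is the pseudoinverse. For a subspace $V\subseteq\mathbb R^n$, let $P_V$ be its orthogonal projector and $\mathbb S(V)$ the space of symmetric matrices with range in $V$. For a subspace $M\subseteq\mathbb S^n$, let $\Pi_M$ be its orthogonal projector. Thus $\Pi_{\mathbb S(V)}X=P_VXP_V$.

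A *frame* is a pair of subspaces $F=(V,M)$ with $M\subseteq\mathbb S(V)$. Its feasible set is
$$\Omega(F)=\{X\in M: X\succeq0,\ \operatorname{tr}X=1\}.$$
The frame has *margin* $1/\kappa$ if some $X^\circ\in\Omega(F)$ satisfies $X^\circ\succeq P_V/\kappa$. The distance between two subspaces is the operator norm of the difference of their projectors. The distance between two frames is the larger of the two corresponding distances.

Let $F$ have margin $1/\kappa$, let $\|C\|\le1$, and let $0<\mu\le1$. The *central point* $Z=Z(F,C,\mu)$ minimizes
$$\varphi(X)=\langle C,X\rangle-\mu\ln\det(X+I-P_V)$$
over the points of $\Omega(F)$ with range $V$. At these points $0\prec X+I-P_V\preceq I$, so $\varphi$ is $\mu$-strongly convex. Stationarity gives
$$\mu\langle Z^+,X\rangle=\mu\dim V+\langle C,X-Z\rangle\qquad\text{for all }X\in\Omega(F).\tag{1}$$
Taking $X=X^\circ$ yields
$$\mu\operatorname{tr}Z^+\le3n\kappa.\tag{2}$$

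Two classical facts will be used.

**Fact 1 (Path following; [3], [4, Chapter 2]).** Given $X^\circ$, numbers $0<\mu_1<\dots<\mu_K\le1$ and $0<\xi\le1/4$, all the points $Z(F,C,\mu_j)$ can be computed within distance $\xi$ in
$$O\big(\sqrt n\log(2n\kappa/\mu_1)+K\log\log(1/\xi)\big)$$
Newton steps.

The first term pays for one pass along the path. The second pays for quadratically convergent refinement at each $\mu_j$.

**Fact 2 (Alternative and duality; see [11, 20]).** Suppose that the system $\mathcal AX=b$, $X\succeq0$ is feasible.

1. If it has no positive definite solution, then some $y$ satisfies $b^Ty=0$ and $0\ne-\mathcal A^*y\succeq0$.
2. If it has one, and $\langle C,X\rangle$ has finite infimum $v$ over the solutions, then some $y$ satisfies $b^Ty=v$ and $C-\mathcal A^*y\succeq0$.

## 3. Infinitesimals and lexicographic problems

### 3.1. Background in brief

As in [1], $\mathbb E\supset\mathbb R$ is a real closed field with a positive infinite element $\alpha$, and $\eta=1/\alpha$. A *monosemium* is a real multiple of a power of $\alpha$. By Tarski's principle, $\mathbb R$ and $\mathbb E$ satisfy the same first-order statements about ordered fields.

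By the Newton–Puiseux theorem, a bounded semialgebraic function has a convergent expansion $f(\mu)=\sum_{j\ge0}f_j\mu^{j/\rho}$ for small $\mu>0$, with $\rho$ a positive integer. Hence $f(\eta)$ has at most $\rho$ monosemia per order of magnitude. Its *standard part* is $f_0=\lim_{\mu\downarrow0}f(\mu)$.

### 3.2. How to describe a lexicographic problem

Consider
$$\operatorname{lex\,min}\ \big(\langle C_1,X\rangle,\dots,\langle C_\ell,X\rangle\big)\quad\text{s.t.}\quad X\in L,\ X\succeq0,\ \operatorname{tr}X=1.\tag{3}$$
Here $L\subseteq\mathbb S^n$ is a subspace, $\|C_k\|\le1$, and a feasible $X_0\succ0$ is given. Any SDP with a known positive definite feasible point and a known trace bound takes this form after adding a diagonal slack entry and rescaling. Let $\Omega_0$ be the feasible set, and let $\Omega_k$ be the set of minimizers of $\langle C_k,\cdot\rangle$ on $\Omega_{k-1}$.

Put $V_0=\mathbb R^n$ and $F_0=(V_0,L)$, and define recursively
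$$X_k(\mu)=Z(F_{k-1},C_k,\mu),\qquad X_k=\lim_{\mu\downarrow0}X_k(\mu),$$
$$V_k=\operatorname{range}X_k,\qquad F_k=(V_k,\,L\cap\mathbb S(V_k)).$$
The path $X_k(\mu)$ is bounded and semialgebraic, so the limit exists. It is the standard part of $X_k(\eta)$. The next lemma is the known maximal rank property of this limit [28].

**Lemma 1.** For $k\ge1$, one has $X_k\in\Omega_k=\Omega(F_k)$, and $X\preceq nX_k$ for all $X\in\Omega_k$.

*Proof.* Assume inductively that $\Omega_{k-1}=\Omega(F_{k-1})$. By (1), $\langle C_k,X_k(\mu)-X\rangle\le n\mu$ for all $X\in\Omega_{k-1}$. Hence $X_k\in\Omega_k$.

If $X\in\Omega_k$, then (1) gives $\langle X_k(\mu)^+,X\rangle\le n$, so $X\preceq nX_k(\mu)$. In the limit $X\preceq nX_k$, and therefore $X\in\Omega(F_k)$.

Conversely, let $X\in\Omega(F_k)$. Both $X$ and $X_k+t(X_k-X)$ lie in $\Omega_{k-1}$ for small $t>0$. The optimality of $X_k$ then forces $X\in\Omega_k$. ∎

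For a subspace $V$, define the operator
$$\Theta(V)=\mathrm{id}-\Pi_{\mathbb S(V)}\Pi_L\Pi_{\mathbb S(V)}$$
on $\mathbb S^n$. It is positive semidefinite, has kernel $L\cap\mathbb S(V)$, and is the identity on $\mathbb S(V)^\perp$.

**Definition 1.** Positive integers $\rho_1,\dots,\rho_\ell,\kappa$ are *admissible* for (3) if:

- **(a)** for each $k\ge1$ and $0<s\le1/(2\kappa)$, one has $X_k(s^{\rho_k})=\sum_{j\ge0}X_{k,j}s^j$, with $\|X_{k,j}\|\le\kappa^j$;
- **(b)** for each $k\ge0$, the nonzero eigenvalues of $X_k$ and of $\Theta(V_k)$ are at least $1/\kappa$.

Every problem (3) has admissible parameters, by the Newton–Puiseux theorem and Cauchy's estimates. They remain admissible when $\kappa$ is increased or some $\rho_k$ is replaced by a multiple.

## 4. Standard Part Interior Point Method

The algorithm knows $F_{k-1}$ only approximately. Solving the approximate problem to optimality would be harmful, since a small perturbation can shrink the optimal face to a point. SP-IPM therefore stops while $\mu$ is still much larger than the perturbation, and extrapolates from there.

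Given admissible parameters and $0<\varepsilon\le1/2$, put
$$r=\rho_1+\dots+\rho_\ell,\qquad K=10r,\qquad B=\log_2(1/\varepsilon)+r\log_2(2n\kappa r).$$
Let $\theta$ be the largest power of $1/2$ such that
$$\theta\le(10^4n^3\kappa^4K^2)^{-1}\quad\text{and}\quad\theta^{5r}\le\varepsilon.\tag{4}$$
Then $K\log(1/\theta)=O(B)$. Finally, set
$$c_j=2(-1)^{j+1}\binom{2K}{K+j}\Big/\binom{2K}{K},\qquad j=1,\dots,K.$$

**Algorithm 1 (SP-IPM).** Set $\tilde X_0=X_0$ and $\tilde F_0=(\tilde V_0,\tilde M_0)=F_0$. For $k=1,\dots,\ell$:

1. Project $\tilde X_{k-1}$ onto $\tilde M_{k-1}$ and normalize its trace to one.
2. Starting there, compute $Z_j$ within $\theta^K$ of $Z(\tilde F_{k-1},C_k,(j\theta)^{2\rho_k})$, for $j=1,\dots,K$.
3. Set $\tilde X_k=\sum_jc_jZ_j$.
4. Choose $\tilde V_k$ within $\theta^K$ of the spectral subspace of $\tilde X_k$ for the eigenvalues above $1/(2\kappa)$.
5. Choose $\tilde M_k\subseteq\mathbb S(\tilde V_k)$ within $\theta^K$ of the spectral subspace of $\Theta(\tilde V_k)$ for the eigenvalues below $1/(2\kappa)$. Set $\tilde F_k=(\tilde V_k,\tilde M_k)$.

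Return $\tilde X_\ell$.

The spectral subspace in step 5 lies in $\mathbb S(\tilde V_k)$, so the required choice is possible.

### 4.1. Convergence and complexity

Three lemmas prepare the main theorem. Lemma 2 bounds the effect of an inexact frame on a central point. Lemma 3 bounds the extrapolation error, and Lemma 4 controls the next frame.

**Lemma 2.** Let $F=(V,M)$ have margin $1/\kappa$, let $\|C\|\le1$, and let $0<\mu\le1$. If $F'=(V',M')$ is within $\delta\le\mu/(30n^2\kappa)$ of $F$, then $F'$ has positive margin and
$$\|Z(F',C,\mu)-Z(F,C,\mu)\|\le162\,n^3\kappa^2\,\delta/\mu^2.$$

*Proof.* Put $Z=Z(F,C,\mu)$, $G=Z+I-P_V$ and $\lambda=\mu/(3n\kappa)$. By (2), $G\succeq\lambda I$. By hypothesis, $\delta\le\lambda/(10n)$.

One has $\|\Pi_{M'}Z-Z\|\le\delta$ and $|\operatorname{tr}\Pi_{M'}Z-1|\le\sqrt n\,\delta\le1/2$. Hence the matrices
$$Z'=\Pi_{M'}Z/\operatorname{tr}\Pi_{M'}Z,\qquad G'=Z'+I-P_{V'}$$
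satisfy $\|Z'-Z\|\le4n\delta$ and $\|G'-G\|\le5n\delta\le\lambda/2$. It follows that $G'\succeq\lambda I/2$. Thus $Z'\in\Omega(F')$ has range $V'$, and
$$\|G'^{-1}-G^{-1}\|\le10n\delta/\lambda^2.$$

Let $\Lambda$ and $\Lambda'$ project onto the traceless parts of $M$ and $M'$. Then $\Lambda$ equals $\Pi_M$ minus the projector onto the line through $E=\Pi_MI$, and likewise for $\Lambda'$ with $E'=\Pi_{M'}I$. Since $\|E\|\ge\langle E,Z\rangle=1$ and $\|E'-E\|\le\sqrt n\,\delta$, one gets $\|\Lambda'-\Lambda\|_2\le2\sqrt n\,\delta$.

Stationarity of $Z$ means $\Lambda(C-\mu G^{-1})=0$. Therefore
$$\|\Lambda'(C-\mu G'^{-1})\|\le2\sqrt n\,\delta\Big(1+\frac{\mu\sqrt n}{\lambda}\Big)+\frac{10n\delta\mu}{\lambda^2}\le\frac{14n\delta\mu}{\lambda^2}.$$
The left side is the norm of the projected gradient of the perturbed barrier problem at $Z'$. Strong convexity gives $\|Z(F',C,\mu)-Z'\|\le14n\delta/\lambda^2$. Adding $\|Z'-Z\|$ gives at most $18n\delta/\lambda^2$, which is the stated bound. ∎

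**Lemma 3.** For every $k\ge1$,
$$\Big\|\sum_{j=1}^Kc_jX_k\big((j\theta)^{2\rho_k}\big)-X_k\Big\|\le4K\theta^K.$$

*Proof.* Let $p$ be a polynomial of degree less than $K$. The finite difference of order $2K$ annihilates $j\mapsto p(j^2\theta^2)$, so
$$\sum_{j=-K}^K(-1)^j\binom{2K}{K+j}p(j^2\theta^2)=0.$$
Equivalently, $p(0)=\sum_{j=1}^Kc_jp(j^2\theta^2)$. Apply this to the first $K$ terms of the series in Definition 1(a). At $s=j^2\theta^2$, condition (4) gives $\kappa s\le\theta\le1/2$, so the remainder has norm at most $2\theta^K$. The claim follows from $|c_j|\le2$. ∎

**Lemma 4.** Let $A\succeq0$ be an operator whose nonzero eigenvalues are at least $1/\kappa$, and let $Q$ project onto its range. Let $A'$ be self-adjoint with $\|A'-A\|_2\le e\le1/(4\kappa)$. Then $A'$ has no eigenvalue in $(1/(4\kappa),3/(4\kappa))$. Its spectral projector $Q'$ for the eigenvalues above $1/(2\kappa)$ satisfies $\|Q'-Q\|_2\le2\kappa e$.

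*Proof.* Weyl's inequality gives the gap and shows that $Q$ and $Q'$ have equal rank. Hence $\|Q'-Q\|_2=\|(I-Q)Q'\|_2$. Moreover,
$$(I-Q)Q'=(I-Q)(A'-A)(A'Q')^+,$$
and the right side has norm at most $4\kappa e/3$. ∎

**Theorem 1 (SP-IPM convergence).** For every problem (3) and all admissible parameters, SP-IPM returns a matrix within distance $\varepsilon$ of the lexicographic optimum $X_\ell$. It uses
$$O\big(\sqrt n\,B+\ell r\log B\big)$$
Newton steps, and requires only $O(B)$ bits of accuracy from its subroutines. For rational data, it has a Turing machine implementation whose time is polynomial in $B$ and the input length.

*Proof.* Put $e_k=\theta^{K-5(\rho_1+\dots+\rho_k)}$, so that $\theta^K\le e_k\le\theta^{5r}$. The claim is that
$$\|\tilde X_k-X_k\|\le e_k,\qquad\operatorname{dist}(\tilde F_k,F_k)\le25\kappa^2e_k.\tag{5}$$
This is clear for $k=0$. Assume it for $k-1$, and put $\delta=25\kappa^2e_{k-1}$.

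*The new point.* Every $\mu$ used in step 2 lies in $[\theta^{2\rho_k},1]$. Since $e_{k-1}\le\theta^{2\rho_k+1}$, condition (4) gives $\delta\le\mu/(30n^2\kappa)$. The frame $F_{k-1}$ has margin $1/\kappa$, as witnessed by $X_{k-1}$. Lemmas 2 and 3 then give
$$\begin{aligned}
\|\tilde X_k-X_k\|&\le2K\big(4050\,n^3\kappa^4\theta^{-4\rho_k}e_{k-1}+\theta^K\big)+4K\theta^K\\
&\le10^4Kn^3\kappa^4\theta^{-4\rho_k}e_{k-1}\le\theta^{-5\rho_k}e_{k-1}=e_k.
\end{aligned}$$

*The new frame.* By (4), $e_k\le1/(48\kappa^2)$. Lemma 4 applied to $X_k$ gives
$$\operatorname{dist}(\tilde V_k,V_k)\le2\kappa e_k+\theta^K\le3\kappa e_k.$$
Consequently $\|\Theta(\tilde V_k)-\Theta(V_k)\|_2\le12\kappa e_k\le1/(4\kappa)$. Lemma 4 applied to $\Theta(V_k)$ places $\tilde M_k$ within $24\kappa^2e_k+\theta^K$ of $L\cap\mathbb S(V_k)$. This proves (5), and $e_\ell=\theta^{5r}\le\varepsilon$.

*Newton steps.* Let $W$ be the point produced by step 1. Before normalization it is within $2\delta$ of $X_{k-1}$, so $\|W-X_{k-1}\|\le8n\delta$. Thus $W+I-P_{\tilde V_{k-1}}$ is within $9n\delta\le1/(2\kappa)$ of $X_{k-1}+I-P_{V_{k-1}}\succeq I/\kappa$. Hence $W$ witnesses margin $1/(2\kappa)$ for $\tilde F_{k-1}$. By Fact 1, level $k$ takes $O(\sqrt n\,\rho_k\log(1/\theta)+K\log B)$ steps. Summing over $k$ gives the bound.

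*Bit complexity.* The spectral gaps in steps 4 and 5 are at least $1/(2\kappa)$. Orthonormal bases of the two spectral subspaces can therefore be approximated to $O(B)$ bits in polynomial time. Round both bases to that length, and apply the rational map $\Pi_{\mathbb S(\tilde V_k)}$ to the second. Every frame then has encoding length polynomial in $n$ and $B$, independently of $k$.

In step 2, inequality (2) places the central point in the set
$$\{X\in\Omega(\tilde F_{k-1}):X\succeq\mu P_{\tilde V_{k-1}}/(12n\kappa)\}.$$
This set lies in the unit ball and contains a relative ball of radius $1/(4\kappa)$ about $W$. On it, $\varphi$ is $O(n^2\kappa)$-Lipschitz and can be evaluated to any number of bits in polynomial time. The ellipsoid method [25], used in place of path following, minimizes $\varphi$ within $\mu\theta^{2K}/8$ in polynomial time. By strong convexity the result is within $\theta^K/2$ of the central point, and it can be rounded to $O(B)$ bits. ∎

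For small $\varepsilon$, the parameters need not be known.

**Corollary 1.** One algorithm, given only (3) and $\varepsilon$, has the following property. On every instance and for all sufficiently small $\varepsilon$, it returns a point within $\varepsilon$ of $\Omega_\ell$ in $O(\sqrt n\,|\log\varepsilon|)$ Newton steps, using $O(|\log\varepsilon|)$ bits of accuracy. Both constants are absolute.

*Proof.* Let $q$ be the largest integer with $(q!)^2\le\log_2(1/\varepsilon)$. Run SP-IPM with $\kappa=q$ and all $\rho_k=q!$. These parameters are admissible once $\varepsilon$ is small enough. For a fixed instance, $B=(1+o(1))\log_2(1/\varepsilon)$ and $\ell r\log B=o(B)$. ∎

### 4.2. Strictly complementary problems

At level $k$, let $T$ be the traceless part of $L\cap\mathbb S(V_{k-1})$, and put $N=V_{k-1}\cap V_k^\perp$. Write matrices on $V_{k-1}=V_k\oplus N$ in blocks indexed by 1 and 2. The level is *strictly complementary* if some $Y\succeq0$ with range $N$ satisfies $Y-C_k\perp T$. This is the usual condition for the SDP solved at that level.

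Suppose that all levels are strictly complementary. A *condition number* is any $\gamma\ge1$ for which $[1/\gamma,\gamma]$ contains the following quantities at every level:

- the nonzero eigenvalues of $X_{k-1}$, $X_k$, $Y$ and $\Theta(V_k)$;
- the nonzero singular values of $H\mapsto H_{22}$ on $T$;
- the nonzero singular values of $H\mapsto H_{12}$ on $\{H\in T:H_{22}=0\}$.

By Lemma 1, the nonzero eigenvalues of $X_k$ can be bounded below, up to a factor $n$, using any point of maximal rank in $\Omega_k$.

**Proposition 1.** If all levels are strictly complementary, then $\rho_k=2$ and some $\kappa=(2n\gamma)^{O(1)}$ are admissible. Hence Theorem 1 holds with
$$B=O\big(|\log\varepsilon|+\ell\log(2n\ell\gamma)\big).$$

*Proof.* Only Definition 1(a) needs checking. Fix $k$ and work on $V_{k-1}$. Decompose $T=T_0\oplus T_1\oplus T_2$ orthogonally, where
$$T_0=\{H\in T:H_{12}=0,\ H_{22}=0\},\qquad T_0\oplus T_1=\{H\in T:H_{22}=0\}.$$
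Put $\Delta_s=\operatorname{diag}(I,sI)$. Define a linear map on $T$ by $J_sH=s^i\Delta_s^{-1}H\Delta_s^{-1}$ for $H\in T_i$. It is a polynomial of degree at most two in $s$, with coefficients of norm $O(1)$. The map $J_0$ keeps block 11 on $T_0$, the off-diagonal blocks on $T_1$, and block 22 on $T_2$. Thus $\|J_0H\|\ge\|H\|/\gamma$.

For $0<s\le1$, the matrix $G(s)=\Delta_s^{-1}X_k(s^2)\Delta_s^{-1}$ minimizes $\langle Y,G\rangle-\ln\det G$ on $X_k+J_sT$. So $G(s)=X_k+J_sH(s)$, where $H(s)$ is the unique solution with $X_k+J_sH\succ0$ of
$$\Psi(s,H):=J_s^T\big(Y-(X_k+J_sH)^{-1}\big)=0.$$
Pairing this equation with $H$ gives $\langle Y,G\rangle+\langle X_k,G^{-1}\rangle=\dim V_{k-1}$. Hence $\operatorname{tr}G_{22}$ and $\operatorname{tr}(G^{-1})_{11}$ are at most $n\gamma$. Also $\operatorname{tr}G_{11}\le1$, and (2) gives $\operatorname{tr}(G^{-1})_{22}\le3n\gamma$. The spectrum of $G(s)$ therefore lies in $[1/(4n\gamma),4n\gamma]$.

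It follows that $H(s)$ has a limit point $H^\circ$ as $s\downarrow0$, of norm $(2n\gamma)^{O(1)}$. It satisfies $\Psi(0,H^\circ)=0$, and $G^\circ=X_k+J_0H^\circ$ obeys the same spectral bounds. The derivative $A=\partial_H\Psi(0,H^\circ)$ satisfies
$$\langle H,AH\rangle=\|(G^\circ)^{-1/2}(J_0H)(G^\circ)^{-1/2}\|^2\ge\|H\|^2/(4n\gamma^2)^2.$$

Now allow complex $s$ and $H$. For some $\Gamma=(2n\gamma)^{O(1)}$ with $\Gamma\ge1$, the map $A^{-1}\Psi$ is holomorphic where $|s|,\|H-H^\circ\|\le1/\Gamma$, with first and second derivatives bounded by $\Gamma$. One may also require $X_k+J_sH\succ0$ at the real points of this region.

For $|s|\le1/(16\Gamma^2)$, the map $H\mapsto H-A^{-1}\Psi(s,H)$ is then a $\frac12$-contraction of the ball $\|H-H^\circ\|\le1/(8\Gamma)$ into itself. Its fixed point is holomorphic in $s$ and real for real $s$. By uniqueness it equals $H(s)$ for $s>0$.

Thus $X_k(s^2)=\Delta_sG(s)\Delta_s$ extends holomorphically to a disc of radius $(2n\gamma)^{-O(1)}$, on which its norm is at most $(2n\gamma)^{O(1)}$. Cauchy's estimates and $\|X_k\|\le1$ give (a). ∎

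## 5. Exact solution by a single program

### 5.1. Infeasibility, unboundedness and optimality

This section assumes neither boundedness nor strict feasibility. Consider, over any real closed field,
$$\operatorname{lex\,min}\ \big(\langle C_1,X\rangle,\dots,\langle C_\ell,X\rangle\big)\quad\text{s.t.}\quad\mathcal AX=b,\ X\succeq0.\tag{6}$$
Applying Ramana's dual once per level would multiply the size at each level. This can be avoided by letting all levels share one facial reduction sequence.

For $j=1,\dots,\ell(n+1)$, put $D_j=C_k$ if $j=k(n+1)$, and $D_j=0$ otherwise.

**Theorem 2.** A feasible $X$ is optimal for (6) if and only if there are vectors $y_j$, matrices $U_j,W_j$ and scalars $\beta_j$ such that, for all $j$,
$$\begin{gathered}
D_j-\mathcal A^*y_j=U_j+W_j+W_j^T,\qquad\langle D_j,X\rangle=b^Ty_j,\\
U_j\succeq0,\qquad\begin{pmatrix}\sum_{i<j}U_i&W_j\\W_j^T&\beta_jI\end{pmatrix}\succeq0.
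\end{gathered}\tag{7}$$
In particular, (7) together with the constraints of (6) is infeasible exactly when (6) has no optimum.

*Proof.* For fixed dimensions the statement is first-order, so it suffices to work over $\mathbb R$. The last condition of (7) holds for some $\beta_j$ exactly when $\operatorname{range}W_j\subseteq\operatorname{range}\sum_{i<j}U_i$.

Suppose that (7) holds, and let $X'$ be feasible. If $U_iX'=0$ for all $i<j$, then $X'W_j=0$, and hence
$$\langle D_j,X'-X\rangle=\langle D_j-\mathcal A^*y_j,X'\rangle=\langle U_j,X'\rangle\ge0.$$
Equality implies $U_jX'=0$. By induction, the first nonzero number $\langle D_j,X'-X\rangle$, if there is one, is positive. So $X$ is optimal.

Conversely, let $X$ be optimal, and define $\Omega_k$ as in Section 3.2. Construct the certificate in $\ell$ groups of $n+1$ indices. At index $j$, put $V=\ker\sum_{i<j}U_i$, $P=P_V$ and $Q=I-P$. Once $y_j$ is chosen, set
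$$R=D_j-\mathcal A^*y_j,\qquad U_j=PRP,\qquad W_j=QRP+\tfrac12QRQ.$$
It remains to ensure $U_j\succeq0$ and $\langle D_j,X\rangle=b^Ty_j$.

During group $k$, maintain the invariant that the feasible matrices with range in $V$ form exactly $\Omega_{k-1}$. At each of the first $n$ indices, take $y_j=0$ if some feasible matrix has range $V$. Otherwise apply Fact 2(1) on $\mathbb S(V)$. This gives $b^Ty_j=0$ and $0\ne U_j\succeq0$, and $U_j$ annihilates $\Omega_{k-1}$. The invariant persists and $\dim V$ decreases.

After these $n$ indices, some feasible matrix has range $V$. Fact 2(2) supplies the last $y_j$ of the group, with $U_j\succeq0$ and $b^Ty_j=\langle C_k,X\rangle$. (If $V=\{0\}$, take $y_j=0$.) For $X'\in\Omega_{k-1}$ one has $\langle U_j,X'\rangle=\langle C_k,X'-X\rangle$. This establishes the invariant for group $k+1$. ∎

### 5.2. Adaptive sequences of semidefinite programs

**Definition 2.** A *semidefinite circuit* is a sequence of gates. A gate is an input, the constant 1, a sum, difference or product of earlier values, or a *solver gate*. A solver gate reads all entries of a pair $(\mathcal A,b)$ from earlier values. If $\mathcal AX=b$, $X\succeq0$ is feasible, it returns $1$ and the solution of least norm. Otherwise it returns $0$ and the zero matrix. The size of the circuit counts gates and wires.

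Solver gates can test $u\ge0$, through the system $x=u$, $x\ge0$. They can invert $u$, through $u(x_1-x_2)=1$ with $x_1,x_2\ge0$. By Theorem 2 they can also optimize.

**Theorem 3.** From a semidefinite circuit one can construct, in polynomial time, a single linear matrix inequality $\mathcal M(a;z)\succeq0$ in unknowns $z$, whose coefficients are rational affine functions of the input $a$. Over every real closed field and for every $a$, the inequality is feasible, and designated coordinates of every solution equal the values of the gates.

*Proof.* By Theorem 2, it suffices to build a problem (6) of polynomial size, with $a$ occurring only in $b$, whose optima exist and carry the gate values. Free variables and several matrix inequalities are converted to form (6) in the usual way.

Process the gates in order. For each one, introduce new variables and constraints, and append its objectives to the end of the priority list. These refer to earlier gates only through their output variables. The construction will have the following property.

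(∗) If all earlier outputs are fixed at their correct values, the lexicographic problem of this gate alone has an optimum, and all its optima have the correct outputs.

This property suffices. Choosing one such optimum for each gate gives a feasible point of the whole problem. By induction on $g$, the points optimal for the objectives of the first $g$ gates are then exactly the feasible points that solve each of those $g$ problems.

Inputs, constants, sums and differences need one linear equation each.

To impose $w=ux$, where $u$ is an earlier output and $x$ is any variable, introduce $q$ and $p$, add the constraint
$$\begin{pmatrix}1&u&x\\u&q&w\\x&w&p\end{pmatrix}\succeq0,\tag{8}$$
and append the objective $q$. The constraint forces $q\ge u^2$. Equality is attainable for every $x$, with $w=ux$ and $p=x^2$. When equality holds, $(-u,1,0)^T$ lies in the kernel, so $w=ux$. This handles product gates. It also allows an earlier output to serve as the coefficient of a variable that is still free.

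For a solver gate, introduce $X$, $t$ and $\nu$, with
$$X\succeq0,\qquad0\le t\le1,\qquad\mathcal AX=tb,\qquad\|X\|^2\le\nu.$$
The last condition is a matrix inequality by Schur complement. Express each product in $\mathcal AX=tb$ through (8). List all the objectives $q$ first, then $-t$, then $\nu$.

All the bounds $q\ge u^2$ can be attained together, for instance with $X=0$ and $t=0$. Once they are attained, exactly the displayed constraints remain on $X,t,\nu$. The maximum of $t$ is $1$ if the queried system is feasible. It is $0$ otherwise, because $t>0$ would make $X/t$ a solution. Minimizing $\nu$ then selects the least-norm solution in the first case and $X=0$ in the second. This proves (∗). ∎

### 5.3. Consequences for complexity

**Corollary 2.** The following problems have polynomial-time many-one reductions to SDF.

1. Every language decided in polynomial time by a unit-cost real machine with rational constants, field operations, comparisons and solver calls. This includes every language in $\mathrm P^{\mathrm{SDF}}$.
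2. Deciding whether (6), over $\mathbb E$, has an optimum that satisfies a given linear inequality. The data are finite sums of monosemia whose coefficients and exponents are rational and written in binary.

*Proof.* For (1), unroll the clocked machine into a uniform circuit, as in [26]. Comparisons give values in $\{0,1\}$, and multiplication by these values selects the next configuration. Place a solver gate of the largest needed size at each time step. Padding a query with zeros pads its least-norm solution with zeros. Apply Theorem 3, substitute the input bits, and require the output to equal $1$.

For (2), Theorem 2 turns the question into the feasibility of one system. Let $\zeta=\eta^{1/q}$, where $q$ is a common denominator of the exponents. Polynomially many field operations compute the data from $\zeta$. Write these operations as equations, and write each positive semidefinite matrix as a Gram matrix. Feasibility becomes an existential formula $\Phi(\zeta)$ of polynomial size and bounded degree.

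By effective quantifier elimination [24, Theorem 14.16], such a formula is equivalent over all real closed fields to a Boolean combination of sign conditions on univariate integer polynomials, with coefficients of singly exponential bit length. By Cauchy's root bound, the nonzero ones have no root in $(0,2^{-2^p}]$, for a suitable $p$ polynomial in the input length. Hence $\Phi(\zeta)$ holds exactly when $\Phi(2^{-2^p})$ does. The latter is decided by $p$ squarings, evaluation of the data and one solver call, so (1) applies. ∎

**Corollary 3.** Rational problems (3) can be solved within distance $\varepsilon$, in time polynomial in the input length and $|\log\varepsilon|$ alone, if and only if SDF is in P. The same equivalence holds for $\ell=2$.

*Proof.* If SDF is in P, add box constraints to the system of Theorem 2 and bisect each entry of $X$.

Conversely, consider a rational system $\mathcal AX=b$, $X\succeq0$. By [27], if it is feasible, it has a solution with $1+\operatorname{tr}X\le2^{2^p}$, where $p$ is a fixed polynomial in the input length. Minimize $(u,-t_p)$ lexicographically subject to
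$$X\succeq0,\quad t_0\ge0,\quad\operatorname{tr}X+t_0\le1,\quad\|\mathcal AX-t_0b\|_\infty\le u\le1,\quad t_j^2\le t_{j-1}\ \ (1\le j\le p).$$
The feasible set is bounded. The point $X=\zeta I$, $t_0=\dots=t_p=\zeta$, $u=1/2$ is strictly feasible for a small rational $\zeta$ of polynomial length. So the problem can be put in form (3) in polynomial time.

At an optimum, $u=0$. If the original system is infeasible, then $t_0=0$, and thus $t_p=0$. If it is feasible, then $t_0\ge2^{-2^p}$ is attainable, so the optimal $t_p$ is at least $1/2$. An approximate optimum distinguishes the two cases. ∎

## 6. A comparison with scalarization and the preemptive approach

For $\ell\ge3$, let $n=2\ell-2$, and let $L$ consist of the matrices
$$X=\operatorname{diag}\left(\begin{pmatrix}t&x_1\\x_1&y_1\end{pmatrix},\dots,\begin{pmatrix}t&x_{\ell-2}\\x_{\ell-2}&y_{\ell-2}\end{pmatrix},\ y_{\ell-1},\ z\right).$$
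With $x_0=0$, define
$$f_k=y_k-3x_{k-1}\quad(k<\ell),\qquad f_\ell=t-2y_{\ell-1}.$$
Consider (3) with objectives $f_k/3$ and $X_0=I/n$. Level $k<\ell$ forces $y_k=0$, and the last level forces $t=0$. The unique optimum has $z=1$. The chain structure follows Sturm's example [5].

**Proposition 2.** This problem has the following properties.

1. It is strictly complementary with $\gamma=3n^2$. Hence SP-IPM needs $O(|\log\varepsilon|+\ell\log\ell)$ bits.
2. Let $w_k>0$ be weights in $\mathbb R$ or $\mathbb E$, with $w_\ell=1$. Every minimizer of $\sum_k w_kf_k$ over that field has $z=0$, unless $w_{\ell-1}\ge2$ and $w_k\ge2w_{k+1}^2$ for all $k\le\ell-2$.
3. Some feasible point with $z=0$ has $f_1\le2^{-2^{\ell-2}}$ and $f_k<0$ for all $k\ge2$.

*Proof.* (1) At level $k<\ell$, the space $N$ is the coordinate line of $y_k$. At level $\ell$, it is spanned by the coordinates of $t$. Take $Y=P_N/(3\dim N)$. Since $P_{V_k}/\dim V_k\in\Omega_k$, Lemma 1 gives $X_k\succeq P_{V_k}/n^2$. The map $\Pi_{\mathbb S(V_k)}$ preserves $L$, so $\Theta(V_k)$ is a projector.

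The map $H\mapsto H_{22}$ has rank one on $T$. Testing it on $P_N/\dim N-P_{V_\ell}$ shows that its singular value is at least $1/n$. The map $H\mapsto H_{12}$ either vanishes or reads $x_k$, with singular value $1/\sqrt2$.

(2) The weighted sum is linear in $X$ and does not involve $z$. Suppose it is negative at some $X\succeq0$ in $L$. Then every minimizer has $z=0$, since otherwise setting $z=0$ and renormalizing would improve it.

If $w_{\ell-1}<2$, take $y_{\ell-1}=1$ and all other variables zero, which gives a negative sum. If $w_k<2w_{k+1}^2$, take $t=1$, $x_k=3w_{k+1}/(2w_k)$, $y_k=x_k^2$ and all other variables zero. The sum is then $1-9w_{k+1}^2/(4w_k)<0$.

(3) Take $t=y_{\ell-1}=1$ and $z=0$. For $1\le k\le\ell-2$, take $x_k=2^{-2^{\ell-2-k}}$ and $y_k=x_k^2$. Then divide by the trace. ∎

By part 2, correct weights satisfy $w_1\ge w_{\ell-1}^{2^{\ell-2}}\ge2^{2^{\ell-2}}$. The weights of [1], normalized to $w_k=\alpha^{\ell-k}$, already fail for $\ell=3$. This does not contradict Proposition 1 of [1], which compares real points only. The failure appears when the variables also range over $\mathbb E$, as the iterates of a non-Archimedean IPM do.

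Part 3 shows the corresponding difficulty for the preemptive approach. A doubly exponentially small tolerance on the first objective admits a distant point that beats the optimum on every other objective.

## 7. Conclusions

Consecutive infinitesimal weights do not extend from quadratic to semidefinite programming, but polynomial dependence on the number of objectives does. SP-IPM achieves it by computing the standard part of each central path and restricting the problem to the resulting face. Its precision is governed by the sum $\rho_1+\dots+\rho_\ell$ and by $\log\kappa$, and both are explicitly bounded under strict complementarity.

In exact computation, priorities, infinitesimal data and adaptive solver calls all reduce to one standard feasibility problem. Whether that problem is in P remains open, and Corollary 3 shows that it is the only obstacle to an unconditional polynomial bound. The practical performance of SP-IPM has not been tested.
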